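# Exact inference for microbial correlation: a Fieller-type theorem for the angle between two regression signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbial correlation measures how far two gut metabolites are driven by the same microbes once confounders are removed. It is the cosine of the angle between two regression signals. Delta-method tests need both signals to be strong, and without this a plug-in Wald test of nominal level 0.05 can reject a true hypothesis a third of the time. We ask whether weak signals force a larger critical value, and show that they do not. With independent Gaussian errors, the likelihood ratio test of whether the in-sample microbial correlation exceeds a nonnegative threshold is valid with the standard normal critical value, for every number of taxa and every signal strength. With unknown variances, a closed-form version based on the spherical law of cosines has exactly the size of Student's test. For correlated errors we construct a finite-sample confidence interval that needs no sample splitting and agrees to first order with the efficient Wald interval. With external metagenomic data, these procedures are asymptotically valid for the population correlation, uniformly over weak signals. The proofs combine new median inequalities with Gaussian isoperimetry.

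## 1 Introduction

Paired microbiome-metabolome studies make it possible to ask whether two metabolites respond to the same gut microbes. Shi, Cheng and Wang (2025) formalized this question through the microbial correlation $R$, defined in a pair of partially linear models. They estimate the two coefficient vectors on separate halves of the sample and obtain the microbial covariance from an external cohort. They then test $H_0:|R|\le R_0$ by a normal approximation. Their limit theorem concerns fixed, nonzero coefficient vectors.

Their application suggests that this is not the only relevant regime. It covers all 12,720 pairs among 160 metabolites, measured on 127 individuals. A preliminary test of association with the selected microbial families identified only 21 metabolites. Many pairs may therefore involve a signal that is hard to distinguish from zero. There $R$ is discontinuous and the delta method fails. Fieller (1954) resolved the analogous difficulty for a ratio of two normal means, with no loss when the signals are strong. We ask whether the same can be done for an angle.

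Our main contribution is a positive answer. The null hypothesis is a nonconvex cone with singular points, yet a one-degree-of-freedom critical value suffices at all of its points and in every dimension. We first show that the estimated coefficients fall in this cone with probability at least one half, and we find the correction that preserves this property under correlated errors (Theorem 1). Isoperimetry turns these median statements into tail bounds. This gives an exact Student test (Theorem 2), a two-sided interval for correlated errors (Theorem 3), and uniform inference with kernel estimators and external data (Theorem 4). Among correlations defined by a quadratic form in the coefficients, only microbial correlation has this exactness (Proposition 2). Proofs are in the Supplement.

We write vectors in bold and use $\|\cdot\|$ for the Euclidean norm. The symbol $\zeta$ denotes a standard normal variable and $t_m$ a Student variable with $m$ degrees of freedom. For a positive definite $2\times2$ matrix $\Omega=(\omega_{ij})$ and a two-column matrix $V$, let $\|V\|_\Omega^2=\operatorname{tr}(V\Omega^{-1}V^\top)$. The distance from $V$ to a set $A$ in this norm is $\operatorname{dist}(V,A)$.

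## 2 Methodology

### 2.1 Partially linear model and the angle between two signals

For subjects $i=1,\dots,n$, the metabolites $y_i,w_i$, log-ratio abundances $\mathbf x_i\in\mathbb R^p$ and confounders $\mathbf z_i$ satisfy
$$
y_i=f(\mathbf z_i)+\boldsymbol\beta^\top\mathbf x_i+\epsilon_i,\qquad w_i=g(\mathbf z_i)+\boldsymbol\gamma^\top\mathbf x_i+\delta_i .
$$
Let $\Omega$ be the covariance of $(\epsilon_i,\delta_i)$, and let $\Phi=\operatorname{Cov}\{\mathbf x_i-\mathbb E(\mathbf x_i\mid\mathbf z_i)\}$. The microbial correlation is
$$
R=\frac{\boldsymbol\beta^\top\Phi\boldsymbol\gamma}{(\boldsymbol\beta^\top\Phi\boldsymbol\beta)^{1/2}(\boldsymbol\gamma^\top\Phi\boldsymbol\gamma)^{1/2}}. \tag{1}
$$
If $\boldsymbol\beta$ or $\boldsymbol\gamma$ vanishes, we count every hypothesis about the correlation as true.

Shi et al. assume independent errors. We also allow $\omega_{12}\ne0$. This matters because $\mathbb E\operatorname{Cov}(y_i,w_i\mid\mathbf z_i)=\boldsymbol\beta^\top\Phi\boldsymbol\gamma+\omega_{12}$, so $R$ and the ordinary partial correlation can differ in sign only when the errors are correlated.

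Fix a space $\mathcal F$ of functions of the confounders, such as a spline space, with dimension $k$ at the sample points. Let $\widetilde X$ be the microbiome matrix after regressing out $\mathcal F$. Assume that it has rank $p\ge2$ and that $m=n-k-p\ge2$. The *in-sample* microbial correlation $R_n$ is (1) with $\Phi_n=\widetilde X^\top\widetilde X/n$ in place of $\Phi$. Theorems 1–3 concern $R_n$ and hold conditionally on the design. Theorem 4 concerns $R$.

The quantity (1) is related to the genetic correlations of Guo et al. (2019), Wang and Li (2022) and Ma et al. (2022), and to the disattenuated correlation of Spearman (1904). Inference for these has been asymptotic, as in those three papers and Hakstian et al. (1988), or Bayesian (Diedrichsen and Shahbazi, 2024). Finite-sample results are known in three special cases.

- For $p=1$ the problem is a test of sign agreement (Russek-Cohen and Simon, 1993; Miller et al., 2024; see Kim, 2026, for several parameters).
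- The hypothesis $|R|=1$ is a rank hypothesis, with a chi-squared bound on $p-1$ degrees of freedom (Schott, 1984; Guggenberger et al., 2012). For $p=2$ and independent errors, a rotation reduces any specified angle to this case. That reduction is unavailable for $p\ge3$.
- When one signal vanishes, the squared sample cosine has a beta law, which He (2026) uses in mediation analysis.

For general singular hypotheses, the usual critical values can fail (Drton, 2009; Drton and Xiao, 2016). Andrews and Mikusheva (2016) enlarge them according to the curvature of the hypothesis, which is unbounded here. We know of no earlier finite-sample result with a one-degree-of-freedom critical value for a general threshold and dimension.

### 2.2 Estimation

Let $\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma}$ be the least squares estimators in the regressions on $\mathbf x$ and $\mathcal F$. Let $\widehat\Omega$ be the residual covariance matrix, with divisor $m$. Put
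$$
V=(\mathbf u,\mathbf v)=(n\Phi_n)^{1/2}(\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma}),\qquad (\boldsymbol\mu,\boldsymbol\nu)=(n\Phi_n)^{1/2}(\boldsymbol\beta,\boldsymbol\gamma).
$$
Then $R_n$ is the cosine of the angle between $\boldsymbol\mu$ and $\boldsymbol\nu$. The plug-in estimator is $\widehat R=\cos\widehat\theta$, where $\widehat\theta\in[0,\pi]$ is the angle between $\mathbf u$ and $\mathbf v$.

**Condition 1.** Given the design, the pairs $(\epsilon_i,\delta_i)$ are independent $N(0,\Omega)$, with $\Omega$ positive definite.

**Condition 2.** The functions $f$ and $g$ belong to $\mathcal F$.

Neither condition restricts the microbiome data or the coefficients, and both are relaxed below. They imply that
$$
\operatorname{Vec}(V)\sim N\{\operatorname{Vec}(\boldsymbol\mu,\boldsymbol\nu),\Omega\otimes I_p\},\qquad m\widehat\Omega\sim\text{Wishart}(m,\Omega), \tag{2}
$$
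independently. The noise in (2) is isotropic because the matrix that defines the correlation also determines the precision of the coefficient estimates.

Define
$$
\kappa(d)=\max\{pd,(p-1)d\},\qquad
\widehat R_j=\frac{\mathbf u^\top\mathbf v-j\omega_{12}}{(\|\mathbf u\|^2-j\omega_{11})^{1/2}(\|\mathbf v\|^2-j\omega_{22})^{1/2}},
$$
with $\widehat R_j=-\infty$ unless $\|\mathbf u\|^2>j\omega_{11}$ and $\|\mathbf v\|^2>j\omega_{22}$. Consider the closed sets
$$
A_r=\begin{cases}
\{V:\ \mathbf u^\top\mathbf v-r\|\mathbf u\|\|\mathbf v\|\le(1-r^2)\kappa(\omega_{12})\},&0\le r\le1,\\[2pt]
\{V:\ \min(\widehat R_{p-1},\widehat R_p)\le r\},&-1\le r<0.
\end{cases} \tag{3}
$$
For $p\ge4$, let $r_p$ be the square root of the median of the $\text{Beta}\{1/2,(p-2)/2\}$ distribution.

**Theorem 1.** *Suppose Conditions 1 and 2 hold.*

*(a) If $r\in[-1,1]$ and $R_n\le r$, then $\Pr(V\in A_r)\ge1/2$.*

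*(b) If $\omega_{12}=0$, $p\ge4$, $r_p\le R_0<1$ and $|R_n|\le R_0$, then $\Pr(|\widehat R|\le R_0)\ge1/2$.*

For independent errors and $r\ge0$, the set $A_r$ is the null hypothesis itself. Part (a) then says that noise cannot raise the median of $\widehat R$ above a nonnegative $R_n$. For negative $r$, it says that Spearman's correction, applied with $p-1$ or $p$ degrees of freedom, removes at least all of the attenuation in the median.

### 2.3 Inference

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). For Gaussian $V$ with covariance as in (2), a closed set $A$ and $c\ge0$,
$$
\Pr(V\in A)\ge\Pr(\zeta\le a)\ \Longrightarrow\ \Pr\{\operatorname{dist}(V,A)>c\}\le\Pr(\zeta>a+c). \tag{4}
$$
Kuchibhotla et al. (2024) turn median bounds into confidence intervals by splitting the sample. Inequality (4) does so without splitting.

Suppose first that $\omega_{12}=0$ and $0\le R_0<1$. With known variances, $\operatorname{dist}(V,A_{R_0})^2$ is the likelihood ratio statistic for $H_0:R_n\le R_0$. By Theorem 1 and (4), its square root may be referred to the standard normal distribution.

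For unknown variances, fix $t>0$ and define angles $\phi_1,\phi_2\in(0,\pi/2)$ and $\psi\in[0,\pi]$ by
$$
\sin\phi_1=\frac{t\,\widehat\omega_{11}^{1/2}}{\|\mathbf u\|},\qquad
\sin\phi_2=\frac{t\,\widehat\omega_{22}^{1/2}}{\|\mathbf v\|},\qquad
\cos\psi=\cos\phi_1\cos\phi_2+\widehat\rho\,\sin\phi_1\sin\phi_2 .
$$
Here $\widehat\rho=\widehat\omega_{12}/(\widehat\omega_{11}\widehat\omega_{22})^{1/2}$. If either ratio is at least one, set $\psi=\pi$. Thus $\psi$ is the third side of a spherical triangle whose other sides are the two Fieller half-angles. We reject $H_0:R_n\le R_0$ when
$$
\widehat\theta+\psi<\arccos R_0. \tag{5}
$$
To test $H_0:|R_n|\le R_0$, we first change the sign of $w$ if $\widehat R<0$, and then apply (5).

**Theorem 2.** *Suppose Conditions 1 and 2 hold with $\omega_{12}=0$. Let $0\le R_0<1$ and $t>0$.*

*(a) The supremum of the rejection probability over $H_0:R_n\le R_0$ equals $\Pr(t_m>t)$.*

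*(b) Under $H_0:|R_n|\le R_0$, the rejection probability is at most $2\Pr(t_m>t)$. It is at most $\Pr(t_m>t)$ if $p\ge4$ and $R_0\ge r_p$.*

*(c) Without Condition 2, these upper bounds hold with $t_m$ replaced by a noncentral Student variable with noncentrality $b=\|\Pi(\mathbf f,\mathbf g)\|_\Omega$. Here $\mathbf f,\mathbf g$ contain the sample values of $f,g$, and $\Pi$ projects onto the columns of $\widetilde X$.*

Whenever $\widehat\theta+\psi<\pi/2$, we may therefore report the lower confidence limit $\cos(\widehat\theta+\psi)$. Keeping $\widehat\rho$ in the formula, although its population value is zero, avoids a Behrens–Fisher problem, much as pairing does in Scheffé (1943).

Part (b) shows that a two-sided p-value often need not be doubled. Its threshold cannot be lowered below $r_{p+1}$ if the bound is to hold for every $t$. Indeed, for $R_0<r_{p+1}$ and zero signals, the rejection probability tends to $\Pr(|\widehat R|>R_0)>1/2$ as $t\to0$.

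We next allow correlated errors. Let $c>0$ satisfy $\Pr(\zeta>c)=\alpha/2$, and put
$$
\underline R=\inf\{r\in[-1,1]:\operatorname{dist}(V,A_r)\le c\}.
$$
Let $\overline R$ be minus the same limit computed from $(y,-w)$. By rotation invariance, each distance is a minimization over four variables, whatever the value of $p$. Write
$$
e^2=\frac{\omega_{11}}{\|\mathbf u\|^2}+\frac{\omega_{22}}{\|\mathbf v\|^2},\qquad
\widehat\sigma^2=(1-\widehat R^2)\Big(e^2-\frac{2\widehat R\,\omega_{12}}{\|\mathbf u\|\|\mathbf v\|}\Big).
$$

**Theorem 3.** *Suppose Conditions 1 and 2 hold.*

*(a) Under $H_0:R_n\le r$, we have $\Pr\{\operatorname{dist}(V,A_r)>c\}\le\alpha/2$. The interval $[\underline R,\overline R]$ covers $R_n$ with probability at least $1-\alpha$.*

*(b) There is an absolute constant $C$ such that, whenever $(p+c^2)e^2\le1/C$,*
$$
|\underline R-(\widehat R-c\widehat\sigma)|+|\overline R-(\widehat R+c\widehat\sigma)|\le C(p+c^2)e^2 .
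$$

*(c) Let $\Omega$ be unknown. Choose $0<l_-<l_+$ so that both eigenvalues of $\mathrm{Wishart}(m,I_2)/m$ lie in $[l_-,l_+]$ with probability $1-\eta$. Put $\mathcal E=\{\Omega':l_-\Omega'\preceq\widehat\Omega\preceq l_+\Omega'\}$. Then $[\inf_{\mathcal E}\underline R,\ \sup_{\mathcal E}\overline R]$ covers $R_n$ with probability at least $(1-\eta)(1-\alpha)$.*

The quantity $\widehat\sigma^2$ is the plug-in information bound in model (2). By (b), validity costs nothing to first order when $pe\to0$ and $|R_n|$ stays away from one. Part (c) uses the device of Berger and Boos (1994). It keeps this efficiency as $m\to\infty$, since we may let $\eta\to0$ and $l_\pm\to1$ together.

We finally turn to the population correlation, with $p$ fixed and errors that need not be Gaussian. In the next condition, $\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma},\widehat\Phi,\widehat\Omega$ may be any estimators.

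**Condition 3.** There are fixed positive definite matrices $\Phi$ and $\Omega$ such that, along every bounded sequence of coefficients,
$$
\sqrt n\operatorname{Vec}(\widehat{\boldsymbol\beta}-\boldsymbol\beta,\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)\xrightarrow{d}N(0,\Omega\otimes\Phi^{-1}),\qquad
\widehat\Omega\xrightarrow{p}\Omega,\qquad \sqrt n(\widehat\Phi-\Phi)\xrightarrow{p}0 .
$$

For the kernel estimators of Robinson (1988), neither the estimation errors nor the residuals depend on the coefficients. The first two requirements thus need to be checked at only one parameter value. The third is what a large external cohort supplies. If the coefficients are estimated on separate halves, $\Omega$ is diagonal and equal to twice the error variances, even when the errors are correlated.

**Theorem 4.** *Suppose Condition 3 holds, and set $V=\sqrt n\,\widehat\Phi^{1/2}(\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma})$. Replace $R_n$ by $R$ and $t_m$ by $\zeta$. Then the error bounds in Theorem 3(a) hold asymptotically, uniformly over bounded sets of coefficients. So do those in Theorem 2(a) and (b) when $\Omega$ is diagonal. For the interval, an unknown $\Omega$ may be handled as in Theorem 3(c), using any set that contains it with probability tending to one.*

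In particular, the calibrated estimator of Shi et al. can be kept, provided that its p-value is computed from (5). Splitting can also be dropped in favor of Theorem 3. This always reduces the first-order variance, and halves it when the errors are independent.

## 3 Size Calculations

We examine two departures from the proposed test analytically, in model (2) with $\Omega=I_2$. The first uses the plug-in Wald statistic $T_W=\widehat R/\widehat\sigma$.

**Proposition 1.** *Let $\boldsymbol\mu\perp\boldsymbol\nu$ be nonzero, with $\|\boldsymbol\mu\|\to\infty$ and $\|\boldsymbol\nu\|\to0$. Then $T_W^2$ converges in law to $\zeta^2(1+\zeta^2/\chi^2_{p-1})$, where $\zeta$ and $\chi^2_{p-1}$ are independent. The limiting rejection probability of the test $|T_W|>c$ exceeds its nominal level $\alpha$ for every $p$. It equals $\alpha\exp(c^2/2)$ for $p=2$. For $c\ge1$ it is at least $C_pc^{-(p-1)}$, with $C_p>0$.*

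For $p=2$ and $\alpha=0.05$, the limit is $0.34$. The polynomial tail makes the relative error worse at the small levels used in multiple testing. This does not contradict the pointwise theorem of Shi et al.

The second departure changes the metric. A correlation with numerator $\boldsymbol\beta^\top\Gamma\boldsymbol\gamma$ has the sign of $\boldsymbol\mu^\top K\boldsymbol\nu$, where $K=\Phi_n^{-1/2}\Gamma\Phi_n^{-1/2}$. The two genetic correlations discussed by Shi et al. correspond to $\Gamma=I_p$ and $\Gamma=\operatorname{Cov}(\mathbf x_i)$.

**Proposition 2.** *Let $K$ be positive definite, $A=\{V:\mathbf u^\top K\mathbf v\le0\}$ and $c>0$. The inequality $\Pr\{\operatorname{dist}(V,A)>c\}\le\Pr(\zeta>c)$ holds for all $(\boldsymbol\mu,\boldsymbol\nu)\in A$ if and only if $K$ is a multiple of the identity.*

## 4 Implications for the Yachida Study

We have not reanalyzed the data. The following figures use only the design reported by Shi et al.

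Twelve microbial families give $p=11$ free log-ratio coordinates. Their 302 discoveries under the Benjamini–Yekutieli procedure correspond to a per-pair level near $10^{-4}$. At level $10^{-4}$, the limit in Proposition 1 is at least
$$
\Pr(|\zeta|>2.81)\Pr(\chi^2_{10}<8.6)>0.002,
$$
more than twenty times the nominal value. Their standard error is computed from full-sample estimates, so this figure illustrates the risk and is not the size of their exact procedure. Under the conditions of Theorem 2, the test (5) is valid at every level.

They also test $H_0:|R|\le0.3$. Since $r_{11}\approx0.228$, Theorem 2(b) applies without doubling. With $n=127$ and $k=6$, the 5% critical value is about $1.66$ instead of $1.98$.

## 5 Discussions

Weak signals do not require a larger critical value for microbial correlation. They do reduce power. Our tests can be conservative near the singular points, and the interval can equal $[-1,1]$. Occasional uninformative intervals are unavoidable for parameters of this kind (Dufour, 1997).

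The results have three further limitations. First, the exact Student calibration requires independent errors, and an unknown error correlation costs the extra step in Theorem 3(c). Second, the confidence limit nearer to zero is not corrected for attenuation. It remains valid for all $p$, but we claim first-order efficiency only when $pe\to0$. Third, our arguments use isotropic noise, which heteroscedastic errors would generally destroy.

## Supplement: Proofs

### S1. Two lemmas

**Lemma 1.** *Let $\boldsymbol\xi\sim N(0,I_p)$ with $p\ge2$, let $\boldsymbol\tau$ be independent of $\boldsymbol\xi$, and let $d\in\mathbb R$. Then $\Pr\{d\|\boldsymbol\xi\|^2+\boldsymbol\tau^\top\boldsymbol\xi\le\kappa(d)\}\ge1/2$.*

This restates known bounds on the median of a noncentral chi-squared variable (see Sen, 1989; Robert, 1990). We include a proof, which rederives two Bessel ratio bounds of the type in Amos (1974).

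*Proof.* Condition on $\boldsymbol\tau$. The case $d=0$ follows by symmetry. Otherwise divide by $d$ and rotate. With $H_j(\ell)=\Pr(\|\boldsymbol\xi\|^2+2\ell\xi_1\le j)$, it suffices to show $H_{p-1}(\ell)\le1/2\le H_p(\ell)$ for $\ell\ge0$. Both functions tend to $1/2$ as $\ell\to\infty$. We show that the first increases and the second decreases.

The event defining $H_j$ is a ball with center $(-\ell,0,\dots,0)$ and radius $\varrho=(\ell^2+j)^{1/2}$. At the boundary point with outward normal $\mathbf s$, the normal velocity in $\ell$ is $\ell/\varrho-s_1$, and the Gaussian density is proportional to $\exp(\ell\varrho s_1)$.

Put $x=\ell\varrho$. Let $M(x)=\mathbb E\exp(xs_1)$ for $\mathbf s$ uniform on the sphere, and let $a=M'/M>0$. Then $H_j'$ has the sign of $\ell/\varrho-a(x)$. The number $\ell/\varrho$ is the positive root of $q\mapsto1-q^2-jq/x$, which decreases for $q>0$. Hence $H_j'$ has the sign of $1-a^2-ja/x$.

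The density of $s_1$ is proportional to $(1-s_1^2)^{(p-3)/2}$, so integration by parts gives
$$
a'=1-a^2-(p-1)a/x .
$$
Since $a'$ is a variance, $H_{p-1}'>0$. Next put $h=a/x$, so that $1-a^2-pa/x=xh'$. Differentiating $xh'=1-x^2h^2-ph$ yields
$$
(x^{p+1}M^2h')'=-2x^{p+1}M^2h^2<0 .
$$
As $h$ is smooth at zero, $h'<0$ for $x>0$. Thus $H_p'<0$. ∎

**Lemma 2.** *Let $Y=\Theta+E\Omega^{1/2}$ be a real or complex $l\times2$ matrix, where the real coordinates of $E$ are independent standard normal. Let $B$ be a Hermitian $2\times2$ matrix over the same field, with one positive and one nonpositive eigenvalue. If $\operatorname{tr}(\Theta B\Theta^*)\le0$, then $\operatorname{tr}(YBY^*)$ is stochastically at most*
$$
\operatorname{tr}(B\Omega)\|\boldsymbol\xi\|^2+\boldsymbol\tau^\top\boldsymbol\xi .
$$
*Here $\boldsymbol\xi$ is standard normal, of dimension $l$ in the real case and $2l$ in the complex case, and $\boldsymbol\tau$ is independent of $\boldsymbol\xi$.*

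*Proof.* Diagonalize $\Omega^{1/2}B\Omega^{1/2}$ by an orthogonal or unitary matrix. Its eigenvalues are $a>0$ and $-b\le0$, with $a-b=\operatorname{tr}(B\Omega)$. The law of $E$ is invariant under this change of basis. Therefore
$$
\operatorname{tr}(YBY^*)=\|\mathbf p_1\|^2-\|\mathbf p_2\|^2,
$$
where $\mathbf p_1,\mathbf p_2$, viewed as real vectors, are independent normal with covariances $aI$ and $bI$. The hypothesis says that $\|\mathbb E\mathbf p_1\|\le\|\mathbb E\mathbf p_2\|$.

The law of $\|\mathbf p_1\|$ depends only on $\|\mathbb E\mathbf p_1\|$ and is stochastically increasing in it. We may thus assume $\mathbb E\mathbf p_1=\mathbb E\mathbf p_2$. Set
$$
\boldsymbol\xi=\frac{\mathbf p_1-\mathbf p_2}{\sqrt{a+b}},\qquad
\boldsymbol\tau=\sqrt{a+b}\,(\mathbf p_1+\mathbf p_2)-(a-b)\boldsymbol\xi .
$$
Then $\boldsymbol\xi$ is standard normal. It is uncorrelated with $\boldsymbol\tau$, hence independent of it. Finally, $\|\mathbf p_1\|^2-\|\mathbf p_2\|^2=(a-b)\|\boldsymbol\xi\|^2+\boldsymbol\tau^\top\boldsymbol\xi$. ∎

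### S2. Proof of Theorem 1

*Part (a), $r\ge0$.* The set $A_1$ is the whole space, so let $r=\cos\theta_0$ with $0<\theta_0\le\pi/2$. Choose a plane containing both means. Identify it with $\mathbb C$ so that $\boldsymbol\mu=\|\boldsymbol\mu\|$ and $\boldsymbol\nu=\|\boldsymbol\nu\|e^{i\theta}$, with $\theta\in[\theta_0,\pi]$. This is also possible when a mean vanishes.

Split $\mathbf u$ into its component $u_0\in\mathbb C$ in this plane and the remainder $\mathbf u_\perp$. Split $\mathbf v$ likewise. By Cauchy–Schwarz,
$$
\|\mathbf u\|\|\mathbf v\|\ge|u_0||v_0|+\|\mathbf u_\perp\|\|\mathbf v_\perp\|\ge\operatorname{Re}(e^{-i\theta_0}\bar u_0v_0)+r\,\mathbf u_\perp^\top\mathbf v_\perp .
$$
Put $\lambda=1-re^{-i\theta_0}=i e^{-i\theta_0}\sin\theta_0$. Then
$$
\mathbf u^\top\mathbf v-r\|\mathbf u\|\|\mathbf v\|\le\operatorname{Re}(\lambda\bar u_0v_0)+(1-r^2)\,\mathbf u_\perp^\top\mathbf v_\perp. \tag{S1}
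$$
The two terms on the right are independent, and the second is absent if $p=2$. They are forms as in Lemma 2, with respective matrices
$$
\frac12\begin{pmatrix}0&\bar\lambda\\ \lambda&0\end{pmatrix},\qquad \frac{1-r^2}{2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
At the means, the first equals $-\|\boldsymbol\mu\|\|\boldsymbol\nu\|\sin\theta_0\sin(\theta-\theta_0)\le0$ and the second equals zero.

Since $\operatorname{Re}\lambda=1-r^2$, both forms have the same value of $\operatorname{tr}(B\Omega)$, namely $d=(1-r^2)\omega_{12}$. Apply Lemma 2 to each and concatenate the resulting vectors. The right side of (S1) is then stochastically at most $d\|\boldsymbol\xi\|^2+\boldsymbol\tau^\top\boldsymbol\xi$ in dimension $p$. Lemma 1 gives the claim, because $\kappa(d)=(1-r^2)\kappa(\omega_{12})$.

*Part (a), $r<0$.* If $\boldsymbol\mu=0$, Lemma 1 gives $\Pr(\|\mathbf u\|^2\le p\omega_{11})\ge1/2$, and this event lies in $A_r$. The case $\boldsymbol\nu=0$ is the same. Otherwise put $q=\|\boldsymbol\nu\|/\|\boldsymbol\mu\|$ and
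$$
B=\frac12\begin{pmatrix}|r|q&1\\1&|r|/q\end{pmatrix}.
$$
This matrix has positive trace and nonpositive determinant. Its form at the means equals $\|\boldsymbol\mu\|\|\boldsymbol\nu\|(R_n-r)\le0$.

Choose $j\in\{p-1,p\}$ with $j\operatorname{tr}(B\Omega)=\kappa\{\operatorname{tr}(B\Omega)\}$, and put $G=V^\top V-j\Omega$. By Lemmas 1 and 2, with probability at least $1/2$,
$$
G_{12}+\tfrac12|r|(qG_{11}+G_{22}/q)\le0 .
$$
On this event, either a diagonal entry of $G$ is nonpositive, or the arithmetic–geometric mean inequality gives $G_{12}\le r(G_{11}G_{22})^{1/2}$. In both cases $\widehat R_j\le r$.

*Part (b).* Let $\mathbf e_1,\mathbf e_2$ be the directions of the means. If a mean vanishes, choose its direction so that $\mathbf e_1\perp\mathbf e_2$. Write $r=\mathbf e_1^\top\mathbf e_2$, so that $|r|\le R_0$. The directions of $\mathbf u$ and $\mathbf v$ are independent, with densities of the form $k_1(\mathbf e_1^\top\mathbf s)$ and $k_2(\mathbf e_2^\top\mathbf s)$.

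We use the commutativity of isotropic steps on a sphere, as in Roberts and Ursell (1960). Call a kernel zonal if it depends only on the inner product of its arguments. A composition of two zonal kernels is orthogonally invariant, hence zonal, hence symmetric. Zonal kernels therefore commute. For a bounded function $h$,
$$
\mathbb E\,h(\widehat R)=(k_1\circ h\circ k_2)(\mathbf e_1,\mathbf e_2)=(h\circ k_1\circ k_2)(\mathbf e_1,\mathbf e_2).
$$
So $\widehat R$ has the law of $\mathbf e_1^\top\mathbf s$, where $\mathbf s$ has a density that is rotationally symmetric about $\mathbf e_2$. Consequently
$$
\widehat R\overset{d}{=}r\cos\phi+(1-r^2)^{1/2}\,W\sin\phi .
$$
Here $\phi\in(0,\pi)$ is independent of $W$, which is a coordinate of a uniform point on the unit sphere of $\mathbb R^{p-1}$. In particular, $W$ is symmetric and $|W|$ has median $r_p$.

Let $S(x)=\Pr(|W|>x)$. Given $\phi$, the probability that $|\widehat R|>R_0$ is $\{S(x_+)+S(x_-)\}/2$, where
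$$
x_\pm=\frac{R_0\pm r\cos\phi}{(1-r^2)^{1/2}\sin\phi}>0,\qquad x_+x_-\ge R_0^2\ge r_p^2 .
$$
Since $S$ is nonincreasing, it remains to prove $S(r_pe^{x})+S(r_pe^{-x})\le1$ for $x\ge0$. We use a sign-change argument like that of van Zwet (1979).

The density of $\log|W|$ is $\pi_0(l)\propto e^l(1-e^{2l})^{(p-4)/2}$ for $l<0$. With $l_0=\log r_p$, the required inequality is
$$
J(x):=\int_0^x\{\pi_0(l_0+s)-\pi_0(l_0-s)\}\,ds\ge0 .
$$
The function $(\log\pi_0)''=-2(p-4)e^{2l}/(1-e^{2l})^2$ is nonincreasing. Hence $\log\pi_0(l_0+s)-\log\pi_0(l_0-s)$ is concave on $[0,-l_0)$, and it vanishes at $s=0$. For $s>-l_0$ the integrand is negative. The integrand thus changes sign at most once, from positive to negative. As $J(0)=J(\infty)=0$, we get $J\ge0$. ∎

### S3. Proof of Theorem 2

Rescaling the metabolites does not affect the test, so take $\Omega=I_2$. Let $\theta_0=\arccos R_0$ and $D=\operatorname{dist}(V,A_{R_0})$. Rejection requires $\Delta:=\theta_0-\widehat\theta\in(0,\pi/2]$, so we work on this event.

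*Step 1: the distance.* We claim that
$$
D^2=\min_{0\le x\le\Delta}\{\|\mathbf u\|^2\sin^2x+\|\mathbf v\|^2\sin^2(\Delta-x)\}. \tag{S2}
$$
Each value on the right is attained at a point of $A_{R_0}$. To find it, turn the two directions away from each other by $x$ and $\Delta-x$, and project $\mathbf u,\mathbf v$ onto the new directions.

Conversely, let $(\mathbf u',\mathbf v')\in A_{R_0}$ have nonzero columns. The angles $x_1=\angle(\mathbf u,\mathbf u')$ and $x_2=\angle(\mathbf v,\mathbf v')$ satisfy $x_1+x_2\ge\Delta$. Also $\|\mathbf u-\mathbf u'\|\ge\|\mathbf u\|\sin\min(x_1,\pi/2)$, and similarly for $\mathbf v$. Taking $x=\min(x_1,\Delta)$ gives the lower bound. If a column vanishes, take $x=\Delta$ or $x=0$.

The expression in braces equals
$$
\tfrac12(\|\mathbf u\|^2+\|\mathbf v\|^2)-\tfrac12\operatorname{Re}\{e^{-2ix}(\|\mathbf u\|^2+\|\mathbf v\|^2e^{2i\Delta})\}.
$$
The number $\|\mathbf u\|^2+\|\mathbf v\|^2e^{2i\Delta}$ has an argument in $[0,2\Delta]$, so the unrestricted minimum is attained in $[0,\Delta]$. Evaluating it shows that $D^2$ is the smaller eigenvalue of
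$$
G_\Delta=\begin{pmatrix}\|\mathbf u\|^2&\|\mathbf u\|\|\mathbf v\|\cos\Delta\\ \|\mathbf u\|\|\mathbf v\|\cos\Delta&\|\mathbf v\|^2\end{pmatrix}.
$$
Since $\cos\Delta\ge0$, a corresponding unit eigenvector $\mathbf a=\mathbf a(V)$ can be chosen with $a_1a_2\le0$.

*Step 2: studentization.* Put $Q=G_\Delta-t^2\widehat\Omega$. Rule (5) is equivalent to the three inequalities
$$
Q_{11}>0,\qquad Q_{22}>0,\qquad Q_{12}<(Q_{11}Q_{22})^{1/2}.
$$
They imply $\mathbf a^\top Q\mathbf a>0$, because $a_1a_2\le0$. Hence rejection implies
$$
D^2>t^2\,\mathbf a^\top\widehat\Omega\,\mathbf a. \tag{S3}
$$
Given $V$, the variable $\mathbf a^\top\widehat\Omega\mathbf a$ has the law of $\chi^2_m/m$. Let $s^2$ have this law, independently of $V$ and $\zeta$. By Theorem 1(a) and (4), the rejection probability is at most
$$
\Pr(D>ts)\le\Pr(\zeta>ts)=\Pr(t_m>t).
$$

*Step 3: sharpness.* Take $R_n=R_0$ and $\|\boldsymbol\mu\|=\|\boldsymbol\nu\|=L\to\infty$. Then $L(\theta_0-\widehat\theta)$ tends in law to $N(0,2)$, and $L\psi\to t(\widehat\omega_{11}+\widehat\omega_{22}-2\widehat\omega_{12})^{1/2}$. The limits are independent, and the quantity in parentheses has the law of $2\chi^2_m/m$. The rejection probability tends to $\Pr(t_m>t)$. This proves (a).

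*Step 4: part (b).* The first bound is a union bound. For the second, let $A=\{V:|\mathbf u^\top\mathbf v|\le R_0\|\mathbf u\|\|\mathbf v\|\}$. This set lies in both one-sided null cones. Rejection therefore implies (S3) with $D=\operatorname{dist}(V,A)$ and a unit vector $\mathbf a$ depending only on $V$. Repeat Step 2 using Theorem 1(b).

*Step 5: part (c).* Without Condition 2, the mean of $V$ is shifted by a matrix of norm $b$. By the Neyman–Pearson lemma, a set of probability at least $1/2$ before the shift has probability at least $\Pr(\zeta\le-b)$ after it. Then (4) gives $\Pr(D>x)\le\Pr(\zeta+b>x)$ for $x\ge0$.

The matrix $\widehat\Omega$ remains independent of $V$. Given $V$, the variable $m\,\mathbf a^\top\widehat\Omega\mathbf a$ is noncentral chi-squared, so it is stochastically at least $\chi^2_m$. The rejection probability is thus at most $\Pr(\zeta+b>ts)$. ∎

### S4. Proof of Theorem 3

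The first claim in (a) follows from Theorem 1(a) and (4). If $\underline R>R_n$, then $\operatorname{dist}(V,A_{R_n})>c$, which has probability at most $\alpha/2$. The upper limit is treated by changing the sign of $w$.

For (b), rescale so that $\omega_{11}=\omega_{22}=1$. Let $\mathcal B$ be the closed $\|\cdot\|_\Omega$-ball of radius $c$ about $V$. Within $\mathcal B$, each column moves by at most $\sqrt2c$, which is less than half its length when $C$ is large. The Hessian of the cosine is therefore $O(e^2)$ on $\mathcal B$. All implied constants in this proof are absolute.

Writing $\mathbf u_1,\mathbf v_1$ for the unit directions of $\mathbf u,\mathbf v$, the gradient of the cosine at $V$ is
$$
\Big(\frac{\mathbf v_1-\widehat R\mathbf u_1}{\|\mathbf u\|},\ \frac{\mathbf u_1-\widehat R\mathbf v_1}{\|\mathbf v\|}\Big).
$$
Its dual norm is $\widehat\sigma$. Hence
$$
\min_{V'\in\mathcal B}\widehat R(V')=\widehat R-c\widehat\sigma+O(c^2e^2).
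$$
On $\mathcal B$, both $\widehat R_j(V')-\widehat R(V')$, for $j\le p$, and $\kappa(\omega_{12})/(\|\mathbf u'\|\|\mathbf v'\|)$ are $O(pe^2)$. So, for an absolute constant $C'$, we have $V'\in A_r$ if $r\ge\widehat R(V')+C'pe^2$, and only if $r\ge\widehat R(V')-C'pe^2$. Since $A_1$ is the whole space, it follows that $\underline R=\min_{\mathcal B}\widehat R+O(pe^2)$. The upper limit is symmetric.

For (c), the event $\Omega\in\mathcal E$ has probability $1-\eta$ and is independent of $V$. On this event, the enlarged interval contains the interval computed with the true $\Omega$. ∎

### S5. Proof of Theorem 4

It suffices to consider an arbitrary bounded sequence of null coefficients. Put $\Theta_n=\sqrt n\,\Phi^{1/2}(\boldsymbol\beta,\boldsymbol\gamma)$, whose columns have cosine $R$. Then
$$
V-\Theta_n=\sqrt n\,\widehat\Phi^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta,\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)+\sqrt n(\widehat\Phi^{1/2}-\Phi^{1/2})(\boldsymbol\beta,\boldsymbol\gamma).
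$$
The second term is $o_p(1)$, since the matrix square root is Lipschitz near $\Phi$. Thus $V-\Theta_n$ converges in law to a centered Gaussian matrix $E$ with covariance $\Omega\otimes I_p$. By Skorokhod's theorem, we may take the convergence to be almost sure.

Let $A^{(n)}$ be the relevant set from Theorem 1 for the mean $\Theta_n$. Distance to any set is 1-Lipschitz, so
$$
\operatorname{dist}(V,A^{(n)})\le\operatorname{dist}(\Theta_n+E,A^{(n)})+o_p(1).
$$
Theorem 1 and (4) give $\limsup\Pr\{\operatorname{dist}(V,A^{(n)})>c\}\le\Pr(\zeta>c)$ for every $c>0$. This proves the claims about Theorem 3, including the version with a set containing $\Omega$.

For rule (5), the implication (S3) is deterministic. Its right side is $t^2+o_p(1)$, so the same bound applies with $c=t$. ∎

### S6. Proofs of the propositions

*Proposition 1.* In the limit, $\|\mathbf u\|^{-2}$ vanishes, the direction of $\mathbf u$ is that of $\boldsymbol\mu$, and $\mathbf v$ is standard normal. Let $\zeta$ be the component of $\mathbf v$ along $\boldsymbol\mu$, and let $\chi^2_{p-1}$ be the squared norm of the rest. Then $T_W^2$ tends in law to $\zeta^2(\zeta^2+\chi^2_{p-1})/\chi^2_{p-1}$.

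This limit exceeds $\zeta^2$ almost surely. It exceeds $c^2$ on the event $\{|\zeta|\ge1,\ \chi^2_{p-1}<c^{-2}\}$, which gives the polynomial bound. For $p=2$, polar coordinates give the rejection probability
$$
\frac2\pi\int_0^\infty\frac{\exp(-c^2x^2/2)}{1+x^2}\,dx=2\exp(c^2/2)\Pr(\zeta>c).\qquad ∎
$$

*Proposition 2.* Sufficiency follows from Theorem 1(a) and (4). For necessity, let $\mathbf e_1,\mathbf e_2$ be orthonormal eigenvectors of $K$ with eigenvalues $k_1>k_2$. Put $\boldsymbol\mu_0=\mathbf e_1+\mathbf e_2$ and $\boldsymbol\nu_0=-k_2\mathbf e_1+k_1\mathbf e_2$. Then $\boldsymbol\mu_0^\top K\boldsymbol\nu_0=0$ and $\boldsymbol\mu_0^\top K^3\boldsymbol\nu_0<0$.

On $\mathbb R^{2p}$, let $H=\left(\begin{smallmatrix}0&K\\K&0\end{smallmatrix}\right)$ and $q(\mathbf x)=\mathbf x^\top H\mathbf x$. Let $\mathbf x_0$ be the positive multiple of $(\boldsymbol\mu_0,\boldsymbol\nu_0)$ for which $\mathbf n=H\mathbf x_0$ is a unit vector. Then $q(\mathbf x_0)=0$ and $q(\mathbf n)<0$.

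Take $\operatorname{Vec}(V)=L\mathbf x_0+\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal, and let $L\to\infty$. The distance to $A$ exceeds $c$ exactly when
$$
h(\mathbf s):=\mathbf n^\top(\boldsymbol\xi+\mathbf s)+\frac{q(\boldsymbol\xi+\mathbf s)}{2L}>0\quad\text{for all }\|\mathbf s\|\le c .
$$
For $\mathbf s_0=-c\mathbf n$ and $\|\mathbf s\|\le c$, we have $\mathbf n^\top(\mathbf s-\mathbf s_0)\ge\|\mathbf s-\mathbf s_0\|^2/(2c)$. On the event $\|\boldsymbol\xi\|\le\log L$, the second term of $h$ has Lipschitz constant $O(L^{-1}\log L)$. Hence $\min h\ge h(\mathbf s_0)-O(L^{-2}\log^2L)$.

Write $\boldsymbol\xi=\zeta\mathbf n+\boldsymbol\xi_\perp$. On the same event,
$$
h(\mathbf s_0)=(\zeta-c)\{1+O(L^{-1}\log L)\}+q(\boldsymbol\xi_\perp)/(2L).
$$
So, for a suitable constant $C$, the distance exceeds $c$ whenever $\|\boldsymbol\xi\|\le\log L$ and
$$
\zeta>c-q(\boldsymbol\xi_\perp)/(2L)+CL^{-2}\log^3L .
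$$
The variables $\zeta$ and $\boldsymbol\xi_\perp$ are independent, and $\mathbb E\,q(\boldsymbol\xi_\perp)=\operatorname{tr}H-q(\mathbf n)=-q(\mathbf n)>0$. With $\varphi$ the standard normal density, Taylor expansion gives
$$
\Pr\{\operatorname{dist}(V,A)>c\}\ge\Pr(\zeta>c)+\frac{\varphi(c)\,|q(\mathbf n)|}{2L}-O(L^{-2}\log^3L).
$$
This exceeds $\Pr(\zeta>c)$ for large $L$. ∎
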